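# Beyond the Integrality Gap in Constrained Submodular Minimization: Trade-offs Between Approximation and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Threshold rounding minimizes a monotone submodular function under covering constraints $|X\cap W|\ge b_W$ to within a factor $k=\max_W(|W|-b_W+1)$. Iyer, Jegelka and Bilmes proved this bound together with a matching integrality gap. We show that for every $k\ge2$ and every such system, a deterministic polynomial-time algorithm achieves a strictly smaller factor. We also determine how large the gain can be. Write the factor as $(1/k+a)^{-1}$. In terms of $k$ and the solution size, our randomized algorithm attains a $1-1/e$ fraction of the best possible $a$, up to polynomial overhead in time. For integral systems on $n$ elements that admit linear optimization, the optimal polynomial-time factor is $\big(1/k+\Theta(\sqrt{\log n/n})\big)^{-1}$, uniformly in $k$. The same techniques give the optimal factor $2-\Theta(\sqrt{\log n/n})$ for submodular vertex cover, and the optimal factor $\Theta(N\log\log N/\log N)$ for spanning trees, perfect matchings and edge covers in simple graphs on $N$ vertices.

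## 1 INTRODUCTION

Costs with economies of scale are commonly modeled by submodular functions. Let $V$ be a set of $n$ elements. We call $f:2^V\to\mathbb Q$ *submodular* when $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$. Throughout, $f$ is nondecreasing, satisfies $f(\emptyset)=0$, and is given by a value oracle. For a family $\mathcal C$ of feasible sets, we study

$$\text{Problem 1:}\qquad \mathrm{OPT}=\min_{X\in\mathcal C}f(X).$$

Only the up-monotone closure $\widehat{\mathcal C}$, which consists of the supersets of feasible sets, matters for this problem. Often $\widehat{\mathcal C}$ is the set of $0/1$ points of a polytope

$$\mathcal P=\{x\in[0,1]^V: x(W)\ge b_W\ \text{ for all } W\in\mathcal W\},\tag{1}$$

with integers $1\le b_W\le|W|$. The *width* of this system is $\max_W(|W|-b_W+1)$.

**Applications.** Systems of the form (1) describe set covers, matroid bases, cuts and paths. With submodular costs they arise in image segmentation, corpus selection and network design; see [10].

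**Previous Work.** Our starting point is Theorem 1 of Iyer, Jegelka and Bilmes [10]. It states that threshold rounding of the Lovász relaxation gives a factor $k$ for width $k$, and that the integrality gap is $k$ when the sets $W$ are disjoint. The factor $k$ also holds whenever all minimal blocking sets have at most $k$ elements [8, 12, 15]. When linear optimization over $\mathcal C$ is tractable, one can instead obtain a factor equal to the size of an optimal solution [9], or $O(\sqrt n\log n)$ [5].

On the negative side, vertex cover admits no factor $2-\epsilon$ for fixed $\epsilon>0$ [4], and cardinality constraints admit no factor $o(\sqrt{n/\log n})$ [17]. For *modular* costs, vertex cover has a $2-\Theta(1/\sqrt{\log n})$ approximation [11]. For submodular costs we know of no earlier polynomial-time guarantee below the width for general systems (1), or even for vertex cover.

| Setting | Threshold rounding [10] | This paper, polynomial time |
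|---|---|---|
| Any system, deterministic | $k$ | $\big(\frac1k+\frac1{4\sqrt{ks}}\big)^{-1}$ |
| Any system with $ks\ge\log n$ | $k$ | $\big(\frac1k+\Omega(\sqrt{\log n/(ks)})\big)^{-1}$ |
| Any system with $s\le k$ | $k$ | $O(1+k\log\log n/\log n)$ |
| Integral system with linear optimization | $k$ | $\big(\frac1k+\Theta(\sqrt{\log n/n})\big)^{-1}$ |

Table 1: Factors for width at most $k$ and minimal feasible sets of size at most $s$. A $\Theta$ indicates a matching lower bound.

We say that an algorithm has *advantage* $a$ if its factor is at most $(1/k+a)^{-1}$. The theorem of [10] gives advantage $0$. We obtain a positive advantage for every system and bound the largest advantage that a given running time allows (Table 1). For fixed $k$ and growing instances, the gain is a lower-order term, and our lower bounds show that it has to be. When $k$ and $s$ are large and comparable, the factor improves by more than any constant.

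Our algorithms build a random vector $h$ in the polymatroid of $f$. If $h$ puts more than a $1/k$ share of its mass on an optimal set, the primal-dual method started from $h$ beats the factor $k$. Large random increments of $h$ make this event reasonably likely. The main point is that whenever large increments are impossible, a cheap feasible set can be found directly.

Several ingredients are borrowed. The primal-dual method is that of Iwata and Nagano [8]. Choosing a random element of a violated constraint goes back to Pitt [14]. Svitkina and Fleischer [17] repeat a random experiment until its overlap with the optimum is unusually large. For unit costs, Kulik and Shachnai [13] use such deviations in parameterized approximation, and Esmer and Kulik [3] follow the random steps by an approximation algorithm, as we do. Our derandomization keeps a distribution of small support, following Buchbinder and Feldman [1]. The hard functions are adapted from [4, 5, 17].

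**Paper Roadmap.** Section 2 determines the integrality gap of every system and sets up the dual tools. Section 3.1 gives the main trade-off (Theorem 1) and the deterministic algorithm (Theorem 2). Section 3.2 gives the tight bound in terms of $n$ (Theorem 3) and treats specific constraints. Theorems 1–3 are proved in the appendices.

## 2 RELAXATIONS AND THEIR DUALS

Randomized guarantees below hold with probability at least $1/2$. Polynomial factors in running times include the encoding length of the numbers involved.

**Constraints.** We assume that $\mathcal C\neq\emptyset$, that $\emptyset\notin\mathcal C$, and that membership in $\widehat{\mathcal C}$ can be tested in polynomial time. By deleting elements one at a time, we can *prune* any member of $\widehat{\mathcal C}$ to a minimal one. The result lies in $\mathcal C$ and costs no more.

A *blocker* is an inclusion-minimal set that meets every feasible set. Equivalently, it is the complement of a maximal set outside $\widehat{\mathcal C}$. Given $U\notin\widehat{\mathcal C}$, we can therefore find a blocker disjoint from $U$ by enlarging $U$ greedily. We use two integer parameters:

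- $k$, with $2\le k\le n$, is an upper bound on the size of a blocker;
- $s\le n$ is an upper bound on the size of a minimal feasible set.

For (1), the width is a valid choice of $k$. Indeed, if $B$ is a blocker, then $V\setminus B$ violates some constraint $W$, so $|B\cap W|\ge|W|-b_W+1$. Any $|W|-b_W+1$ elements of $W$ meet every feasible set. By minimality, $B$ is a subset of $W$ of exactly this size. In particular, $x(B)\ge1$ for all $x\in\mathcal P$.

**Convex relaxation.** The Lovász extension is $\breve f(x)=\int_0^1 f(\{i:x_i\ge\theta\})\,d\theta$. The integrality gap is the supremum over $f$ of $\mathrm{OPT}/\min_{x\in\mathcal P}\breve f(x)$. A small change to the example of [10] removes its disjointness assumption.

**Proposition 1.** *The integrality gap equals the size $k^*$ of a largest blocker. The same holds if $\mathcal P$ is replaced by the convex hull of $\widehat{\mathcal C}$.*

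*Proof.* In either polytope $x(B)\ge1$ for every blocker. Thus $\{i:x_i\ge1/k^*\}$ meets every blocker and lies in $\widehat{\mathcal C}$. Its cost is at most $k^*\breve f(x)$.

Conversely, take a largest blocker $B$ and $f(X)=\min\{1,|X\cap B|\}$, so that $\mathrm{OPT}=1$. The sets $(V\setminus B)\cup\{i\}$, $i\in B$, lie in $\widehat{\mathcal C}$. The average $x$ of their characteristic vectors has $\breve f(x)=1/k^*$. □

With $k=k^*$, any positive advantage therefore beats the integrality gap, even that of the exact convex hull.

**Payments.** A *payment* is a vector $h\ge0$ with $h(S)\le f(S)$ for all $S\subseteq V$. The *slack* of an element is

$$c_h(i)=\min_{S\ni i}\big(f(S)-h(S)\big),$$

and is computed by one submodular minimization [16]. For $0\le a\le c_h(i)$, the vector $h+a1_{\{i\}}$ is again a payment, and $a=c_h(i)$ makes the slack of $i$ zero. Slacks never increase when $h$ increases.

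**Lemma 1.** *For every payment $h$ and every $Y\subseteq V$, we have $f(Y)\le h(V)+\sum_{i\in Y}c_h(i)$.*

*Proof.* The function $g=f-h$ is nonnegative and submodular, hence subadditive. Let $S_i$ attain $c_h(i)$ and put $S=\bigcup_{i\in Y}S_i$. Then $f(Y)\le f(S)=h(S)+g(S)\le h(V)+\sum_{i\in Y}g(S_i)$. □

Fix an inclusion-minimal optimal set $X^*$. The *lead* of a payment is

$$G(h)=h(X^*)-h(V)/k .$$

The algorithms never compute this quantity. The next lemma is the primal-dual method of [8] with an arbitrary starting point.

**Lemma 2.** *Given a payment $h$, one can compute in polynomial time a set $Y\in\mathcal C$, called the completion of $h$, with $f(Y)\le k(\mathrm{OPT}-G(h))$.*

*Proof.* Let $Z$ be the set of elements with zero slack. While $Z\notin\widehat{\mathcal C}$, find a blocker $B$ disjoint from $Z$ and add $a1_B$ to the payment, with $a$ as large as possible. Here $a$ is the minimum of $(f(S)-h(S))/|S\cap B|$ over sets $S$ meeting $B$. The discrete Newton method finds it with $O(n)$ submodular minimizations, since the denominator decreases in every iteration but the last.

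Each update adds an element of $B$ to $Z$ and changes the lead by $a(|B\cap X^*|-|B|/k)\ge0$. After at most $n$ updates we reach a payment $h'$ with $Z\in\widehat{\mathcal C}$. By Lemma 1,

$$f(Z)\le h'(V)=k\big(h'(X^*)-G(h')\big)\le k(\mathrm{OPT}-G(h)).$$

Pruning $Z$ gives $Y$. □

**Targets.** The completion of $h=0$ has a cost $C\in[\mathrm{OPT},k\,\mathrm{OPT}]$. If $C=0$ we are done, so assume $C>0$. Let $\delta=1/(100n^2)$. The *targets* are the polynomially many numbers $(1+\delta)^iC/k$ in $[C/k,2kC]$. For every $a\in[0,1-1/k]$, some target $M$ satisfies

$$\frac{\mathrm{OPT}}{1/k+a}\le M\le(1+\delta)\frac{\mathrm{OPT}}{1/k+a}.\tag{2}$$

We run each procedure below for all targets and keep the cheapest set found.

## 3 SUBMODULAR MINIMIZATION

We first use only membership tests for $\widehat{\mathcal C}$, and then exploit the polytope (1).

### 3.1 GENERAL CONSTRAINTS

Algorithm 1 makes $s$ payments of prescribed sizes. Before each one, it checks whether the elements that cannot absorb the payment already contain a feasible set.

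> **Algorithm 1** Random payments on blockers
>
> **Input:** a target $M$. Start with $h=0$.
>
> 1. For $t=1,\dots,s$:
>    - (a) Set $\tau_t=\frac Ms(1-\frac1s)^{t-1}$ and $U=\{i:c_h(i)<\tau_t\}$.
>    - (b) If $U\in\widehat{\mathcal C}$, prune $U$ and return the result.
>    - (c) Find a blocker disjoint from $U$. List all its elements as $v_1,\dots,v_k$, with repetitions if necessary.
>    - (d) Draw $\ell\in\{1,\dots,k\}$ uniformly and add $\tau_t$ to $h(v_\ell)$.
> 2. Return the completion of $h$.

**Lemma 3.** *There are independent Bernoulli variables $\xi_1,\dots,\xi_s$ of mean $1/k$ such that the output of Algorithm 1 costs at most*

$$\max\Big\{M,\ k\Big(\mathrm{OPT}-\sum_{t=1}^s\tau_t(\xi_t-1/k)\Big)\Big\}.$$

*Proof.* Since $v_\ell\notin U$, the vector $h$ remains a payment. At the start of round $t$ we have $h(V)=\sum_{u<t}\tau_u=M-s\tau_t$. A set returned in step (b) has at most $s$ elements, each of slack below $\tau_t$. By Lemma 1 it costs at most $M$.

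Every list in step (c) contains an element of $X^*$. Let $\xi_t=1$ exactly when $\ell$ is the first index with $v_\ell\in X^*$. Conditioned on the past, this has probability $1/k$. After an early return, define the remaining $\xi_t$ by fresh coins. If all rounds are executed, then $G(h)\ge\sum_t\tau_t(\xi_t-1/k)$, and Lemma 2 applies. □

All our lower bounds use the following form of the argument in [4, 5, 17].

**Lemma 4.** *Suppose that every feasible set has at least $p$ elements in a set $V_0\subseteq V$, and let $0<j\le p$ be real. Let $R$ be a random feasible set with $\Pr[|S\cap R|>j]\le q$ for all $S\subseteq V_0$ of size at most $p$. Then any algorithm that achieves a factor smaller than $p/j$ using at most $Q$ value queries satisfies $(Q+1)q\ge1/2$.*

*Proof.* For $S\subseteq V_0$ define

$$f_0(S)=\min\{p,|S|\},\qquad f_R(S)=\min\big\{p,\ |S\setminus R|+\min\{j,|S\cap R|\}\big\},$$

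and let both functions ignore elements outside $V_0$. Both are monotone and submodular, and $f_R(R)\le j$.

Fix $S\subseteq V_0$ and a subset $S'\subseteq S$ of size $\min\{p,|S|\}$. If $f_R(S)\ne f_0(S)$, then $j+|S\setminus R|<|S'|$, which forces $|S'\cap R|>j$. So the functions differ on any fixed set with probability at most $q$.

Fix the coins of the algorithm and run it on $f_0$. With probability at least $1-(Q+1)q$, the function $f_R$ agrees with $f_0$ on all queries and on the output. In that case the run on $f_R$ is identical, and a feasible output costs $p$. □

We can now state the main result.

**Theorem 1.** *Let $j$ be an integer with $s/k<j\le s$, and put*

$$\Delta=\frac js-\frac1k,\qquad \pi=\Pr[\mathrm{Bin}(s,1/k)\ge j].$$

*(a) For every family with parameters $k$ and $s$, a randomized algorithm running in time $\mathrm{poly}(n)/\pi$ achieves the factor*

$$\Big(\frac1k+\Big(1-\frac1e\Big)\Delta\Big)^{-1}.$$

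*(b) If $\mathcal W$ consists of $s$ disjoint sets of size $k$ and all $b_W=1$, then any factor smaller than $(1/k+\Delta)^{-1}$ requires at least $1/(2\pi)-1$ value queries.*

Appendix A contains the proof. The same binomial tail governs both parts, and the two advantages differ only by the constant $1-1/e$.

**Corollary 1.** *For every $L\ge1$, advantage $(1-1/e)\min\{1/2,\sqrt{L/(ks)}\}$ is achievable in time $\mathrm{poly}(n)e^{8L}$. If $s\le k$, a factor $O(1+k\log\log n/\log n)$ is achievable in polynomial time.*

*Proof.* Take $j=\min\{s,\lceil s/k+\sqrt{sL/k}\rceil\}$, so that $\Delta\ge\min\{1/2,\sqrt{L/(ks)}\}$. If $sL<k$, then $j\le2$ and $\pi\ge k^{-2}$. Otherwise $\Delta\le2\sqrt{L/(ks)}$. Let $D$ denote binary relative entropy. The standard bounds $\pi\ge e^{-sD(j/s\|1/k)}/(s+1)$ and $D(x\|y)\le(x-y)^2/(y(1-y))$ then give $\pi\ge e^{-8L}/(s+1)$.

For the second claim, assume $n$ is large, use the upper bound $s=k$, and take $j=\min\{k,\lceil\ln n/\ln\ln n\rceil\}$. Then $\pi\ge\binom kjk^{-j}(1-1/k)^k\ge j^{-j}/4=n^{-O(1)}$. The factor is at most $\frac e{e-1}\cdot\frac kj$. □

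**Derandomization.** Three moments of the payment are enough to retain a positive advantage, as we show in Appendix B.

**Theorem 2.** *For every family with parameters $k$ and $s$, a deterministic polynomial-time algorithm achieves the factor $\big(\frac1k+\frac1{4\sqrt{ks}}\big)^{-1}<k$.*

Since $s=n$ is always allowed, this strictly improves the bound of [10] for every system of width at least two.

### 3.2 COVERING CONSTRAINTS

With $s=n$, Corollary 1 gives advantage $\Omega(\sqrt{\log n/(kn)})$ in polynomial time. We now use the polytope (1) to remove $k$ from this expression. In this section $k$ bounds the width. We assume two polynomial-time routines.

- *Separation.* Given $z\in[0,1]^V$, it either reports $z\in\mathcal P$ or returns $w\ge0$ with $\langle w,x\rangle>\langle w,z\rangle$ for all $x\in\mathcal P$. A violated constraint gives $w=1_W$.
- *Modular rounding with factor $\beta\ge 1$.* Given $y\in\mathcal P$ and costs $c\ge0$, it returns $Y\in\widehat{\mathcal C}$ with $c(Y)\le\beta\langle c,y\rangle$.

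By threshold rounding we may assume $\beta\le k$. If $\mathcal P$ is the convex hull of $\widehat{\mathcal C}$, as in the statement of Theorem 1 of [10], then exact linear optimization gives $\beta=1$, and also gives separation [6]. Finally, let

$$d=\max_{x\in\mathcal P}\sum_{i\in V}(1-x_i)\le n .$$

**Trimming.** Bounded width lets us remove the small coordinates of a fractional solution.

**Lemma 5.** *Let $z\in\mathcal P$ and $0\le\theta<1/k$. The vector $z^\theta$ with entries $z_i^\theta=\min\{1,(z_i-\theta)_+/(1-k\theta)\}$ lies in $\mathcal P$.*

*Proof.* Fix $W\in\mathcal W$. Put $W'=\{i\in W:z_i^\theta<1\}$ and $b'=b_W-|W\setminus W'|$. We need $z^\theta(W')\ge b'$, so assume $b'\ge1$. We have $z(W')\ge b'$ and $|W'|\le b'+k-1\le kb'$. Hence $z^\theta(W')\ge(b'-\theta kb')/(1-k\theta)=b'$. □

**Optimization.** For a target $M$ and $0<\eta\le1/16$, set

$$\gamma=\frac1k+4\eta,\qquad L=1+1152\beta d\eta^2,\qquad \lambda=\frac L{\eta M},$$

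$$\tau=\frac{16k\gamma}\lambda,\qquad \kappa=\frac{4\eta}\gamma,\qquad \theta=\frac{1-\kappa/2}k .$$

Algorithm 2 replaces the set $U$ of Algorithm 1 by a fractional point whose entries decrease with the slack. If this point lies in $\mathcal P$, trimming it yields a cheap solution. Otherwise the separating vector tells us where to pay.

> **Algorithm 2** Random payments guided by separation
>
> **Input:** a target $M$ and $\eta$. Start with $h=0$.
>
> 1. While $h(V)\le M/2$:
>    - (a) Let $A=\{i:c_h(i)>0\}$ and $a_i=\min\{c_h(i),\tau\}$. Set $z_i=\gamma/(1+\lambda a_i/8)$ for $i\in A$, and $z_i=1$ otherwise.
>    - (b) If $z\in\mathcal P$, round $z^\theta$ with costs $c_h$, prune and record the result, and leave the loop.
>    - (c) Let $w$ be the separating vector. Draw $i\in A$ with probability proportional to $w_ie^{\gamma\lambda a_i}/(e^{\lambda a_i}-1)$, and add $a_i$ to $h(i)$.
>    - (d) Record the completion of $h$, leaving $h$ unchanged.
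> 2. Return the cheapest recorded set.

**Theorem 3.** *Let $2\le k\le n$ and $0<\varepsilon\le1/32$.*

*(a) For every system (1) of width at most $k$ with the two routines above, a randomized algorithm achieves the factor $(1/k+\varepsilon)^{-1}$ in time $\mathrm{poly}(n)\exp(O(\beta d\varepsilon^2))$.*

*(b) There is a system on $n$ elements, with width at most $k$ and $\beta=1$, for which this factor requires at least $\frac12\exp(n\varepsilon^2/54)-1$ value queries.*

We prove this in Appendix C. For $\beta=O(1)$, it follows that the best factor achievable in polynomial time is

$$\Big(\frac1k+\Theta\Big(\sqrt{\frac{\log n}{n}}\Big)\Big)^{-1}.\tag{3}$$

The hidden constant depends on the degree of the polynomial but not on $k$. Thus a single formula connects the factor $k$ of [10] with the $\sqrt{n/\log n}$ barrier of [17].

In the polynomial-time statements, $k$ and $s$ need not be known: we try all values and discard runs that fail. Table 2 lists the consequences for specific constraints.

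| Constraint | Earlier factor in the same parameters | This paper |
|---|---|---|
| Matroid bases, rank $r$ | $n-r+1$ | $O(1+\sqrt{(n-r)/\log n})$ |
| Vertex covers | $2$ | $2-\Theta(\sqrt{\log n/n})$ |
| Cuts | $P_{\max}$ | $(1/P_{\max}+\Omega(\sqrt{\log n/n}))^{-1}$ |
| Paths | $C_{\max}$ | $(1/C_{\max}+\Omega(\sqrt{\log n/n}))^{-1}$ |
| Trees, perfect matchings, edge covers | $O(N)$ | $\Theta(N\log\log N/\log N)$ |

Table 2: Polynomial-time factors, compared with those of [4, 8, 10]. The ground set has size $n$. The last row concerns simple graphs on $N$ vertices.

#### 3.2.1 MATROID CONSTRAINTS

**Corollary 2.** *Over the bases of a matroid of rank $0<r<n$, a factor $O(1+\sqrt{(n-r)/\log n})$ is achievable in randomized polynomial time.*

*Proof.* The spanning set polytope has the form (1), with width at most $n-r+1$ [10, 16]. The greedy algorithm gives $\beta=1$, and $d=n-r$. Apply Theorem 3 with $\varepsilon=\min\{1/32,\sqrt{\log n/(n-r)}\}$. □

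This improves the dependence on $n-r$ in Corollary 1 of [10] quadratically.

#### 3.2.2 SET COVERS

**Corollary 3.** *For set cover with universe $\mathcal U$ and maximum frequency $k\ge2$, advantage $\Omega(\sqrt{\log n/(\beta n)})$ is achievable in randomized polynomial time, where $\beta=\min\{k,1+\ln|\mathcal U|\}$. For every fixed $k$, the optimal factor is (3). For vertex cover it is $2-\Theta(\sqrt{\log n/n})$.*

*Proof.* The greedy algorithm is within $1+\ln|\mathcal U|$ of the fractional optimum [2], so Theorem 3(a) applies with this $\beta$. The systems in the proof of Theorem 3(b) are set cover instances, and for $k=2$ they are vertex cover instances. □

#### 3.2.3 CUTS, PATHS, TREES AND MATCHINGS

Here the ground set is the edge set of a graph. For two terminals, let $P_{\max}$ be the length of a longest simple path joining them, and $C_{\max}$ the size of a largest minimal cut separating them. The covering descriptions of cuts by paths and of paths by cuts are integral [16]. Theorem 3 with $\beta=1$ gives the corresponding rows of Table 2 whenever the width is at least two.

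For spanning trees, perfect matchings and edge covers on $N$ vertices, the known factor is $O(N)$. The known lower bounds are $N^{1-\epsilon}$ for the first two [4] and $\Omega(N/\log^2N)$ for the third [8]. A variant of Algorithm 1 closes all three gaps.

**Theorem 4.** *For spanning trees, perfect matchings and edge covers in simple graphs on at most $N$ vertices, the optimal factor in randomized polynomial time is $\Theta(N\log\log N/\log N)$.*

*Proof.* Assume $N$ is large. Let $j=\lceil\ln N/\ln\ln N\rceil$, take a target $M\in[\mathrm{OPT},2\,\mathrm{OPT}]$, and set $\tau=2M/j$. Call an edge *heavy* if its slack is at least $\tau$. Starting from $h=0$, perform $N$ rounds. In each round, record a feasible set of minimum total slack, and then pay $\tau$ on a uniformly random heavy edge, if there is one.

Call a round *good* if, at its start, $X^*$ has at most $N/j$ heavy edges. We have $|X^*|\le N$, and every edge of $X^*$ has slack at most $\mathrm{OPT}$. By Lemma 1, the set recorded in a good round costs at most

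$$N\tau+N\tau+(N/j)\,\mathrm{OPT}\le9(N/j)\,\mathrm{OPT}.$$

In any other round, the payment lands in $X^*$ with conditional probability at least $1/(jN)$. This cannot happen $j$ times, because $j\tau>\mathrm{OPT}\ge h(X^*)$. Coupling with independent coins shows that a good round occurs with probability at least

$$\Pr\Big[\mathrm{Bin}\Big(N,\frac1{jN}\Big)\ge j\Big]\ge\binom Nj(jN)^{-j}\Big(1-\frac1{jN}\Big)^N\ge\frac{j^{-2j}}2=N^{-O(1)}.$$

Polynomially many repetitions prove the upper bound.

For the lower bound, let $p=\lfloor N/2\rfloor$, let $V_0$ be the edge set of $K_{p,p}$, and let $R$ be a uniformly random perfect matching. For an integer $1\le j\le p$ and $S\subseteq V_0$ with $|S|\le p$,

$$\Pr[|S\cap R|>j]\le\binom pj\frac{(p-j)!}{p!}=\frac1{j!}.$$

For spanning trees, add a path through one side of the bipartition to both the graph and $R$. In all three problems, every feasible set has at least $p$ edges in $V_0$. By Lemma 4, a factor below $p/j$ needs $j!/2-1$ queries. This exceeds any given polynomial for some $j=O(\log N/\log\log N)$. □

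## 4 DISCUSSION

The integrality gap of the Lovász relaxation can be beaten for every covering system where it exceeds one, and a binomial tail describes the price of doing so. We have not optimized the constants or the polynomial running times.

Three questions remain. We do not know whether the constant $1-1/e$ in Theorem 1 can be raised to $1$. We do not know whether the dependence on $\beta$ in Theorem 3 is necessary when $\beta$ is unbounded. Finally, the deterministic advantage in Theorem 2 lacks the factor $\sqrt{\log n}$ that randomization provides.

## A Proof of Theorem 1

*Proof of (a).* Put $\alpha=1-(1-1/s)^s$, so that $\sum_t\tau_t=\alpha M$. Choose the target $M$ given by (2) for $a=\alpha\Delta$. With the variables of Lemma 3, let $E$ be the event

$$\sum_t\tau_t\xi_t\ge\alpha Mj/s .$$

The average of $\sum_t\tau_t\xi_t$ over the $s$ cyclic shifts of $(\xi_1,\dots,\xi_s)$ is $(\alpha M/s)\sum_t\xi_t$. So whenever $\sum_t\xi_t\ge j$, some shift satisfies $E$. All shifts have the same distribution, and a union bound gives $\Pr[E]\ge\pi/s$.

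On $E$, Lemma 3 bounds the cost by $\max\{M,k(\mathrm{OPT}-\alpha\Delta M)\}$. This equals $M$ by the first inequality in (2). Hence $\lceil s/\pi\rceil$ independent runs find a set of cost at most $M$ with probability at least $1-1/e$.

It remains to absorb the factor $1+\delta$. From

$$(1-1/s)^s\le e^{-1-1/(2s)}\le e^{-1}\big(1-1/(3s)\big)$$

we get $\alpha\ge1-1/e+1/(9s)$. Also $1/k\le s\Delta$, because $jk-s$ is a positive integer. Therefore

$$\frac{1/k+\alpha\Delta}{1/k+(1-1/e)\Delta}\ge1+\frac1{9s(s+1)}\ge1+\delta .$$

By (2), $M\le\mathrm{OPT}/(1/k+(1-1/e)\Delta)$. □

*Proof of (b).* Let $R$ contain one uniformly random element of each set $W$, chosen independently. If $|S|=s$, then $|S\cap R|$ is a sum of $s$ independent Bernoulli variables with total mean $s/k$.

We use a theorem of Hoeffding [7, Theorem 4]: if $H$ is a sum of $s$ independent Bernoulli variables with total mean $\mu$, then $\Pr[H>j]\le\Pr[\mathrm{Bin}(s,\mu/s)>j]$ for every integer $j\ge\mu$. It gives $\Pr[|S\cap R|>j]\le\pi$. The same bound holds for smaller sets by inclusion. Apply Lemma 4 with $V_0=V$, $p=s$ and $q=\pi$, and note that $s/j=(1/k+\Delta)^{-1}$. □

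## B Proof of Theorem 2

*Proof.* Fix a target $M$. Let $\xi_1,\dots,\xi_s$ be independent Bernoulli variables of mean $1/k$, and define

$$Z_t=\sum_{u>t}\tau_u(\xi_u-1/k),\qquad \sigma^2=\operatorname{Var}Z_0,\qquad \psi_t(g)=\mathbb E\,(g+\sigma+Z_t)^3 .$$

Each $\psi_t$ is a nondecreasing cubic polynomial, and

$$\psi_{t-1}(g)=\mathbb E\,\psi_t\big(g+\tau_t(\xi_t-1/k)\big).\tag{4}$$

The algorithm maintains an explicit distribution $\mu_t$ on payments that Algorithm 1 can reach after $t$ rounds. It starts with the point mass $\mu_0$ at $0$. In round $t$, if step (b) applies to some payment in the support, we obtain a set of cost at most $M$ and stop. Otherwise we replace each payment by its $k$ successors, dividing its mass equally.

At least one successor has its lead increased by $\tau_t(1-1/k)$, and none has it decreased by more than $\tau_t/k$. By (4) and monotonicity, the mean of $\psi_t(G(h))$ after this step is at least the mean of $\psi_{t-1}(G(h))$ before it.

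We then form $\mu_t$ by Carathéodory reduction. It keeps at most $\binom{n+3}3$ of the successors and preserves the expectation of every monomial of degree at most three in the coordinates of $h$. This takes polynomial time by Gaussian elimination. The new masses are a basic solution of a system whose matrix has polynomial encoding length, so their common denominator gains only polynomially many bits per round. Since $G$ is linear, the reduction preserves the mean of $\psi_t(G(h))$, although $X^*$ is unknown.

If all $s$ rounds are executed, some $h$ in the support of $\mu_s$ therefore satisfies

$$(G(h)+\sigma)^3\ge\psi_0(0)=4\sigma^3+\mathbb EZ_0^3\ge4\sigma^3 .$$

Here we used $\mathbb EZ_0^3=\frac1k(1-\frac1k)(1-\frac2k)\sum_t\tau_t^3\ge0$. By Cauchy–Schwarz,

$$\sigma^2=\frac1k\Big(1-\frac1k\Big)\sum_t\tau_t^2\ge\frac{(1-1/e)^2M^2}{2ks}.$$

Hence $G(h)\ge(4^{1/3}-1)\sigma\ge0.26M/\sqrt{ks}$.

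We complete every payment in the support. For the target given by (2) with $a=0.26/\sqrt{ks}$, Lemma 2 shows that one completion costs at most $M$. Finally,

$$\frac{1/k+0.26/\sqrt{ks}}{1/k+0.25/\sqrt{ks}}=1+\frac{0.01}{\sqrt{s/k}+0.25}\ge1+\frac{0.01}s\ge1+\delta ,$$

which gives the stated factor. □

## C Proof of Theorem 3

We first analyze Algorithm 2. Note that $\gamma\le3/4$ and $\kappa=1-1/(k\gamma)\in(0,1)$.

**Lemma 6.** *A set recorded in step (b) of Algorithm 2 costs at most $M$.*

*Proof.* By Lemma 5, $z^\theta\in\mathcal P$, so it can be rounded. Since $z\in\mathcal P$ and $z_i\le3/4$ on $A$, we have $|A|\le4d$. Elements outside $A$ have zero slack.

Consider $i\in A$ with $z^\theta_i>0$, so that $z_i>\theta>1/(2k)$. If $a_i=\tau$, then $z_i=\gamma/(1+2k\gamma)<1/(2k)$, a contradiction. Thus $a_i=c_h(i)$.

Put $q=z_i/\gamma$ and $r=\theta/\gamma$. Then $r<q\le1$, and

$$\frac{\lambda a_i}8=\frac{1-q}q\le\frac{1-r}q,\qquad z_i-\theta=\gamma(q-r)\le\gamma q(1-r).$$

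Moreover, $1-k\theta=\kappa/2$ and $r=(1-\kappa/2)(1-\kappa)\ge1-3\kappa/2$. It follows that

$$c_h(i)\,z_i^\theta\le\frac8\lambda\cdot\frac{2\gamma}\kappa(1-r)^2\le\frac{36\gamma\kappa}\lambda=\frac{144\eta^2M}L .$$

The rounded set therefore has total slack at most $576\beta d\eta^2M/L\le M/2$. Since $h(V)\le M/2$, Lemma 1 gives the claim. □

**Lemma 7.** *Step (c) is well defined, and it does not decrease the conditional expectation of*

$$\Phi=\exp\big(\lambda(h(X^*)-\gamma h(V))\big)=\exp\big(\lambda(G(h)-4\eta\,h(V))\big).$$

*Proof.* We have $w(X^*)>\langle w,z\rangle$, $w\ge0$, and $z_i=1$ outside $A$. Hence

$$w(X^*\cap A)>\sum_{i\in A}w_iz_i\ge0.\tag{5}$$

In particular, the normalizing constant $K$ of the probabilities in step (c) is positive. Write $u_i=\lambda a_i$. Drawing $i$ multiplies $\Phi$ by $e^{(1-\gamma)u_i}$ if $i\in X^*$, and by $e^{-\gamma u_i}$ otherwise. The new value $\Phi'$ thus satisfies

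$$K\big(\mathbb E[\Phi'/\Phi]-1\big)=w(X^*\cap A)-\sum_{i\in A}w_i\frac{e^{\gamma u_i}-1}{e^{u_i}-1}.\tag{6}$$

For $u>0$, convexity of $\sinh$ on $[0,\infty)$ and $\gamma\le3/4$ give

$$\frac{e^{\gamma u}-1}{e^u-1}=e^{-(1-\gamma)u/2}\,\frac{\sinh(\gamma u/2)}{\sinh(u/2)}\le\gamma e^{-u/8}\le\frac\gamma{1+u/8}.$$

So the fraction in (6) is at most $z_i$, and (5) shows that (6) is nonnegative. □

**Lemma 8.** *Algorithm 2 makes at most $n+1+L/\eta$ payments. If $\mathrm{OPT}\le(1/k+\eta)M$, it returns a set of cost at most $M$ with probability at least $\frac12e^{-2L-80}$.*

*Proof.* Each payment either makes a positive slack zero or adds $\tau$ to $h(V)$. Since $M/\tau\le L/\eta$, the first claim follows.

Stop the process as soon as $G(h)\ge\eta M$ or the loop ends, and let $\Phi_T$ be the potential at that time. The stopping time is bounded, so Lemma 7 gives $\mathbb E\Phi_T\ge1$.

If we stop with $G(h)\ge\eta M$, the completion recorded in step (d) costs at most $k(\mathrm{OPT}-\eta M)\le M$. If we stop in step (b), Lemma 6 applies. Call these two cases a *success*. In the remaining case, $h(V)>M/2$ and $G(h)<\eta M$, so $\Phi_T\le e^{-\lambda\eta M}=e^{-L}\le1/2$.

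We next bound $\Phi_T$ in all cases.

- If $k\eta\le1$, then $\lambda\tau=16(1+4k\eta)\le80$. At the stopping time $G(h)\le\eta M+\tau$, so $\Phi_T\le e^{L+80}$.
- If $k\eta>1$, then $h(X^*)\le\mathrm{OPT}\le2\eta M$, so $\Phi_T\le e^{2L}$.

Thus $1\le\Pr[\text{success}]\,e^{2L+80}+1/2$. □

*Proof of Theorem 3(a).* We may assume $\varepsilon\ge1/(32n)$. Raising $\varepsilon$ to this value strengthens the guarantee and keeps $\beta d\varepsilon^2\le1$.

Set $\eta=2\varepsilon$ and choose the target given by (2) for $a=\eta$. By Lemma 8, $\exp(O(L))$ independent runs, each of polynomial length, find a set of cost at most $M$ with probability at least $2/3$. Computing the probabilities in step (c) to polynomially many bits keeps this probability above $1/2$. Finally,

$$\frac{1/k+2\varepsilon}{1/k+\varepsilon}\ge1+\varepsilon\ge1+\delta,$$

so $M\le\mathrm{OPT}/(1/k+\varepsilon)$. □

*Proof of Theorem 3(b).* Let $k'=\min\{k,\lceil2/\varepsilon\rceil\}$ and $p=\lfloor n/k'\rfloor$. Let $\mathcal W$ consist of $p$ disjoint sets of size $k'$, all with $b_W=1$, and let $V_0$ be their union. Choosing a cheapest element of each set gives $\beta=1$.

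Put $j=p(1/k'+\varepsilon/3)<p$. Since $1/k'\le1/k+\varepsilon/2$, we have $(1/k+\varepsilon)^{-1}<p/j$.

Let $R$ contain one independent uniform element of each set $W$. For $S\subseteq V_0$ of size $p$, the variable $|S\cap R|$ is a sum of independent Bernoulli variables with total mean $p/k'$. We have $j=(1+k'\varepsilon/3)\,p/k'$ and $k'\varepsilon/3\le1$. The Chernoff bound and $pk'\ge n/2$ give

$$\Pr[|S\cap R|>j]\le\exp(-pk'\varepsilon^2/27)\le\exp(-n\varepsilon^2/54).$$

The same bound holds for smaller sets by inclusion, and Lemma 4 completes the proof. □
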